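# Rebalancing Thresholds in Entropy-Regularized Bayesian Markowitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal policy of the entropy-regularized Bayesian Markowitz problem when it is traded on $n$ equally spaced dates in $[0,T]$. There is one risky asset, its Sharpe ratio has a Gaussian prior with variance $P_0$, and the discounted dollar position is fixed between dates. The policy is known to be admissible exactly when $P_0T<7/2$. We show that its execution fails much earlier. There is a universal constant $z_{\rm ent}\in(7/4,2)$ such that the executed cost is within $O(1/n)$ of the closed-form value if $P_0T<z_{\rm ent}$, and grows at least exponentially in $n$ if $P_0T>z_{\rm ent}$. The unregularized feedback, started away from its target, has the same transition at a constant $z_{\rm det}\in(2,7/2)$. A variational formula gives both constants and the exact growth rates. A clipped policy attains the closed-form value up to $O(1/n)$ at every horizon.

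## 1 Introduction

Continuous-time portfolio rules are traded at finitely many dates. A randomized rule needs such a grid even to be run, since its positions must be drawn one at a time. Its continuous-time value is useful only if frequent trading comes close to it.

Two bodies of work bear on this question when the drift is unknown.

1. **Bayesian mean–variance control:** De Franco, Nicolle and Pham (2019) find the optimal feedback under a Gaussian prior. Au (2026) adds the entropy penalty of Wang and Zhou (2020). He shows that the mean position does not change, and that the optimal policy is square integrable exactly when $P_0T<7/2$. These results concern continuous trading.

2. **Discrete execution:** Szpruch, Treetanthiploet and Zhang (2022) bound the sampling error in linear–quadratic models. Jia, Ouyang and Zhang (2025) prove first-order weak convergence for sufficiently regular Lipschitz models whose policies grow linearly in the state. In the other direction, Hutzenthaler, Jentzen and Kloeden (2011) show that Euler moments diverge at every horizon for a class of superlinear equations. Pirjol and Zhu (2017) find phase transitions in the moment growth of a discretized Hull–White model, in a limit where the parameters scale with the number of steps.

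None of these results decides the Bayesian case. The mean position is bilinear in wealth and belief, and the policy variance is exponential in the squared belief. We show that convergence and divergence both occur, with the model held fixed as the mesh shrinks, and we characterize the boundary between them. The exponential tilting we use is standard in large deviations (Dupuis and Ellis, 1997).

### 1.1 Summary of Results

The prior is $\mathcal N(m_0,P_0)$, the grid is uniform, and the discounted dollar position is constant between dates. Let $J_n$ be the cost of the executed optimal policy, $V$ the closed-form value, and $\tau\ge0$ the entropy weight. When $\tau=0$ we assume that initial wealth differs from the target.

1. **Sharp threshold.** Put $z_c=z_{\rm ent}$ if $\tau>0$ and $z_c=z_{\rm det}$ if $\tau=0$. If $P_0T<z_c$, then $J_n=V+O(1/n)$. If $P_0T>z_c$, then $n^{-1}\log J_n$ has a positive, possibly infinite, limit given by a variational formula. If $m_0\ne0$, the cost also diverges at $P_0T=z_c$ (Theorem 4.7).

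2. **Location.** The thresholds depend on no model parameter, and
$$\tfrac74<z_{\rm ent}<2<z_{\rm det}<\tfrac72$$
(Proposition 4.3). At $P_0T=2$, for example, the deterministic feedback converges. Any positive entropy weight makes the cost diverge there, although the policy is admissible.

3. **A remedy at every horizon.** No grid policy costs less than $V-O(1/n)$, and an explicit clipped policy costs $V+O(1/n)$. This holds for all $P_0T$, including $P_0T\ge7/2$ (Theorem 5.1).

| Convergence of $J_n$ to $V$ | Known drift | Gaussian prior |
|---|---|---|
| $\tau=0$ | every horizon | threshold $z_{\rm det}\in(2,7/2)$ |
| $\tau>0$ | every horizon | threshold $z_{\rm ent}\in(7/4,2)$ |

### 1.2 Key Notation

Appendix B lists the remaining symbols.

| Symbol | Meaning |
|---|---|
| $z=P_0T$ | Dimensionless horizon |
| $m_t,\ P_t$ | Posterior mean and variance of the Sharpe ratio |
| $J_n,\ V$ | Executed cost and closed-form value |
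| $R_k$ | Factor by which execution amplifies the $k$th source of risk |
| $\Psi,\ \Lambda$ | Path functional and its supremum |

## 2 Problem Formulation

### 2.1 Market Model and Filtering

The risky asset has known volatility $\sigma>0$ and Sharpe ratio $\rho\sim\mathcal N(m_0,P_0)$, with $P_0>0$. The investor observes the normalized excess return $Y_t=\rho t+W_t$, where $W$ is a Brownian motion independent of $\rho$. A discounted dollar position $u_t$ moves discounted wealth by $dX_t=\sigma u_t\,dY_t$, with $X_0=x_0$. The posterior is Gaussian, with
$$P_t=\frac{P_0}{1+P_0t},\qquad m_t=P_t\Big(\frac{m_0}{P_0}+Y_t\Big).$$
We write $z=P_0T$ and use the clock $s(t)=P_T/P_t$. It runs linearly from $s_0=1/(1+z)$ to $1$.

### 2.2 The Closed-Form Policy

Fix a target $w$ and a weight $\tau\ge0$. With $s=s(t)$, put
$$h_t=\frac{s}{2-s},\qquad A(t,m)=\sqrt{s(2-s)}\;e^{-(T-t)h_tm^2}.$$
In this notation the policy of Au (2026) is Gaussian, with mean and variance
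$$\bar u^*=-\frac{h_tm_t}{\sigma}(X_t-w),\qquad \varsigma^{*2}=\frac{\tau}{2\sigma^2A(t,m_t)},\tag{1}$$
and his value formula reads
$$V=A(0,m_0)(x_0-w)^2-\frac\tau2\int_0^T\mathbb E\log\frac{\pi\tau}{\sigma^2A(t,m_t)}\,dt.\tag{2}$$
For $\tau=0$ all entropy terms are omitted, and (1) is the feedback of De Franco et al. (2019). Our proofs use (1) and (2) only as definitions.

### 2.3 Execution on a Grid

Let $\Delta=T/n$ and $t_j=j\Delta$. We use the sampling scheme of Jia et al. (2025).

**Definition 2.1 (Grid policy).** At each $t_j$ with $j<n$, a grid policy chooses a distribution $\pi_j$ based on past prices and past draws. It draws $u_j\sim\pi_j$ with fresh independent randomness and holds $u_j$ on $[t_j,t_{j+1})$. We require $\mathbb Eu_j^2<\infty$ and, if $\tau>0$, that $\pi_j$ has a density. The cost is
$$\mathbb E\Big[(X_T-w)^2+\tau\Delta\sum_{j<n}\int\pi_j\log\pi_j\Big].$$

We write $J_n\in(-\infty,\infty]$ for this expression when $\pi_j$ is (1) evaluated at $t_j$, whether or not the moment requirement holds.

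### 2.4 Rescaled Variables

Put $N=n(1+z)/z$, so that $s_j:=s(t_j)=s_0+j/N$. Define
$$\xi_{j+1}=\frac{Y_{t_{j+1}}-Y_{t_j}}{\sqrt\Delta},\qquad y_j=s_jm_{t_j}\sqrt\Delta,\qquad a_j=\frac{y_j}{2-s_j},\qquad \chi(s)=\frac1s-\frac1{2-s}.$$
Then $y_{j+1}=y_j+\xi_{j+1}/N$ and $y_0=O(n^{-1/2})$. Given the past,
$$\xi_{j+1}\sim\mathcal N\big(y_j/s_j,\ 1+1/(Ns_j)\big).$$

Let $\mathbb Q$ be the law under which $Y$ is a standard Brownian motion. Let $F_j$ be the density, with respect to $\mathbb Q$, of the true law of the observations up to $t_j$, and put $A_j=A(t_j,m_{t_j})$. Integrating $e^{\rho Y_t-\rho^2t/2}$ against the prior gives the first of the formulas
$$F_j=\sqrt{\frac{s_0}{s_j}}\exp\Big(\frac{Ny_j^2}{2s_j}-\frac{m_0^2}{2P_0}\Big),\qquad A_j=\sqrt{s_j(2-s_j)}\;e^{-N\chi(s_j)y_j^2/2}.\tag{3}$$

We write $\mathbb E_j$ for conditional expectation at $t_j$. Estimates are for large $n$. The constants $C,c>0$ may depend on the model and may change from line to line, but do not depend on $n$ or on the date.

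## 3 Cost of the Executed Policy

### 3.1 Amplification Factors

Put $\xi_0=1$ and $k'=\max(k-1,0)$. For $0\le k\le n$ define
$$\Pi_k=\prod_{j=k}^{n-1}(1-a_j\xi_{j+1}),\qquad U_k=\frac{\xi_k^2\,\Pi_k^2}{A_{k'}},\qquad R_k=\mathbb EU_k.$$
Let $V_n$ be (2) with the integral replaced by its left Riemann sum. The integrand is smooth in $t$, so $V_n=V+O(1/n)$.

**Proposition 3.1 (Cost decomposition).**
$$J_n=V_n+A_0(x_0-w)^2(R_0-1)+\frac{\tau\Delta}2\sum_{k=1}^n(R_k-1).\tag{4}$$

*Proof.* The tracking error $Z_j=X_{t_j}-w$ satisfies
$$Z_{j+1}=(1-a_j\xi_{j+1})Z_j+\sqrt{\frac{\tau\Delta}{2A_j}}\;\epsilon_j\xi_{j+1},$$
where the $\epsilon_j$ are independent standard normals, independent of $Y$. Solving the recursion and integrating out the $\epsilon_j$ gives
$$\mathbb EZ_n^2=A_0Z_0^2R_0+\frac{\tau\Delta}2\sum_{k=1}^nR_k.$$
Finally, $\int\pi_j\log\pi_j=-\frac12-\frac12\log\frac{\pi\tau}{\sigma^2A_j}$. ∎

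### 3.2 One-Step Identities

**Lemma 3.2 (One period).** Let $j<n$, $M=N(2-s_j)$, $b=M/(M-2)$ and $\nu=(1+b)/2$. For measurable $g\ge0$,
$$\mathbb E_j[A_{j+1}g(\xi_{j+1})]=A_j\,\frac{\nu}{\sqrt b}\,e^{ba_j^2}\int g\,d\mathcal N(ba_j,\nu).\tag{5}$$
For all real $x$ and $v$,
$$\mathbb E_j[A_{j+1}(x+v\xi_{j+1})^2]\ge A_jx^2.\tag{6}$$
The ratios $e_j=\mathbb E_j[A_{j+1}(1-a_j\xi_{j+1})^2]/A_j$ and $e_j'=\mathbb E_j[A_{j+1}\xi_{j+1}^2]/A_j$ satisfy
$$0\le\log e_j\le C(N^{-2}+a_j^4),\qquad 0\le\log e_j'\le C(N^{-1}+a_j^2).\tag{7}$$

*Proof.* By (3), $1/(F_jA_j)$ is a constant multiple of the heat kernel $M^{-1/2}e^{-(Ny_j)^2/(2M)}$. One step replaces $(Ny_j,M)=(Ma_j,M)$ by $(Ma_j+\xi_{j+1},M-1)$.

Put $\Theta=F_{j+1}A_{j+1}/(F_jA_j)$. The left side of (5) equals $A_j\mathbb E^{\mathbb Q}_j[\Theta g]$, and completing the square gives (5). The heat kernel is a $\mathbb Q$-martingale, so $\mathbb E_j^{\mathbb Q}[1/\Theta]=1$. Cauchy–Schwarz then gives
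$$x^2=\big(\mathbb E_j^{\mathbb Q}[x+v\xi_{j+1}]\big)^2\le\mathbb E_j^{\mathbb Q}[\Theta(x+v\xi_{j+1})^2].$$
This is (6), and it implies $e_j\ge1$. By (5),
$$e_j=\frac{\nu e^{ba_j^2}}{\sqrt b}\big[(1-ba_j^2)^2+\nu a_j^2\big],\qquad e_j'=\frac{\nu e^{ba_j^2}}{\sqrt b}\big[b^2a_j^2+\nu\big].$$
The rest of (7) follows from $\log x\le x-1$, from $1\le\nu\le b=1+O(1/N)$, and from $1\le\nu/\sqrt b=1+O(N^{-2})$. ∎

### 3.3 Moderate Beliefs

Put $y^*=\max_j|y_j|$. Paths with small $y^*$ cause no divergence at any horizon.

**Lemma 3.3 (Small paths).** For every $z>0$ there is $\delta>0$ such that, for all $k$,
$$R_k\ge1,\qquad \mathbb E[U_k;\,y^*\le\delta]\le1+C/n.$$

*Proof.* Put $e'_{-1}=1$ and $\Gamma_k=e'_{k-1}\prod_{j\ge k}e_j\ge1$. Since $A_n=1$,
$$\frac{U_k}{\Gamma_k}=\frac{A_k\xi_k^2}{A_{k'}e'_{k-1}}\prod_{j\ge k}\frac{A_{j+1}(1-a_j\xi_{j+1})^2}{A_je_j}.$$
Each factor has conditional mean one, so the product is the density of a probability $\mathbb P^k$. Hence $R_k=\mathbb E^k\Gamma_k\ge1$.

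By (5), under $\mathbb P^k$ the conditional law of each $\xi_{j+1}$ is proportional to $\psi(\xi)^2\mathcal N(\mu,\nu)(d\xi)$. Here $\psi(\xi)$ is $1$, $\xi$ or $1-a_j\xi$, while $|\mu|\le C|y_j|$ and $1\le\nu\le C$. Up to a constant, the cumulant function of this law is
$$p\mapsto\mu p+\tfrac12\nu p^2+\log\big(\psi(\mu+\nu p)^2+\nu\psi'^2\big).$$
Its second derivative is at most $3\nu$. Its derivative at zero is
$$\mu+\frac{2\nu\psi'\psi(\mu)}{\psi(\mu)^2+\nu\psi'^2}.$$
For $\psi=\xi$ the fraction is at most $2|\mu|$ in modulus. For $\psi=1-a_j\xi$ it is always at most $\sqrt\nu$, and it is at most $4\nu|a_j|$ when $|a_j\mu|\le1/2$. So the conditional mean is at most $C|y_j|$ in modulus.

Let $\mathcal M$ be the martingale of centered increments. The cumulant bound and Doob's inequality give $\mathbb P^k(\max|\mathcal M|\ge x)\le2e^{-cx^2/N}$. Gronwall's inequality gives $y^*\le C(|y_0|+\max|\mathcal M|/N)$. Therefore $\zeta=N(y^*)^2$ satisfies $\mathbb E^ke^{c\zeta}\le C$.

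By (7), $\log\Gamma_k\le C(1+\zeta)^2/N$. On $\{y^*\le\delta\}$ with $\delta\le1$, this is at most $C+C\delta^2\zeta$. On that event,
$$\Gamma_k-1\le\Gamma_k\log\Gamma_k\le\frac CN(1+\zeta)^2e^{C\delta^2\zeta}.$$
For small $\delta$, the right side has $\mathbb P^k$-expectation $O(1/N)$. ∎

## 4 Variational Structure

### 4.1 The Growth Rate

For a standard normal $\xi$, define
$$K(a,p)=\log\mathbb E\big[(1-a\xi)^2e^{p\xi}\big]=\frac{p^2}2+\log d(a,p),\qquad d(a,p)=(1-ap)^2+a^2.$$
Let $L(a,v)=\sup_p\{pv-K(a,p)\}$.

**Lemma 4.1 (Regularity).** The functions $K$ and $L$ are smooth, and
$$0<K_{pp}\le3,\qquad|K_p-p|\le1,\qquad|K_a|\le1+p^2.$$
The maximizing $p$ is $L_v$, and $L_a=-K_a(a,L_v)$. Moreover,
$$-\log\big((1+a^2)(2+v^2)\big)\le L(a,v)-\frac{v^2}2\le\log\big(1+(1+|v|)^2\big).\tag{8}$$

*Proof.* The derivative $K_{pp}$ is a nondegenerate variance, and $K_{pp}\le1+2a^2/d\le3$. Also $|d_p|=2|a||1-ap|\le d$. With $\beta=1+p^2$ we have $d=\beta(a-p/\beta)^2+1/\beta$, so $d\ge1/\beta$ and $|d_a|\le\beta d$.

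The implicit function theorem gives the statements about the derivatives of $L$. For the lower bound in (8), take $p=v$. For the upper bound, use $d\ge1/\beta$ and $|L_v-v|\le1$. ∎

For $f\in H^1[s_0,1]$ and $\lambda\in[s_0,1]$, write
$$a(s)=\frac{f(s)}{2-s},\qquad\mathcal E(f)=\int_{s_0}^1\dot f^2,\qquad B(\lambda,f)=\tfrac12f(1)^2+\tfrac12\chi(\lambda)f(\lambda)^2.$$
The central object is
$$\Psi(\lambda,f)=B(\lambda,f)-\frac12\int_{s_0}^\lambda\dot f^2\,ds-\int_\lambda^1L(a,\dot f)\,ds.\tag{9}$$
Here $f$ represents the rescaled belief path, and $\lambda$ is the time at which risk enters the portfolio. Let $\mathbb H=\{f\in H^1:f(s_0)=0\}$ and
$$\Lambda_{\rm det}(z)=\sup_{f\in\mathbb H}\Psi(s_0,f),\qquad\Lambda_{\rm ent}(z)=\sup_{\lambda\in[s_0,1]}\ \sup_{f\in\mathbb H}\Psi(\lambda,f).$$
Since $L(0,0)=0$, a path can be extended by zero to the left without changing its value. Both functions are therefore nonnegative and nondecreasing in $z$. Define
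$$z_{\rm det}=\inf\{z:\Lambda_{\rm det}(z)>0\},\qquad z_{\rm ent}=\inf\{z:\Lambda_{\rm ent}(z)>0\}.$$
To treat both cases together, set
$$(\Lambda,z_c,\mathcal I)=\begin{cases}(\Lambda_{\rm det},\,z_{\rm det},\,\{s_0\}),&\tau=0,\\(\Lambda_{\rm ent},\,z_{\rm ent},\,[s_0,1]),&\tau>0.\end{cases}$$

**Lemma 4.2 (Basic estimates).** Let $f\in\mathbb H$.

(a) *Coercivity.* If $z<7/2$, then $(\lambda-s_0)(1/\lambda+\chi(\lambda))<1$ for all $\lambda$, and $B(\lambda,f)\le\vartheta\,\mathcal E(f)/2$ for some $\vartheta<1$ depending only on $z$. For $\lambda=s_0$ these statements hold for every $z$.

(b) *Duality.* We have $\Psi=\inf_{p\in C^1}\Psi_p$, where
$$\Psi_p(\lambda,f)=B(\lambda,f)-\int_{s_0}^1p\dot f+\frac12\int_{s_0}^\lambda p^2+\int_\lambda^1K(a,p).$$
Each $\Psi_p$ is continuous in $(\lambda,f)$ for the uniform norm on $f$.

(c) *Comparison.* Let $q\in C^1[\lambda,1]$ satisfy $q(1)=1$ and $\frac12\dot qf^2+K(a,qf)\le0$. If $(\lambda-s_0)(q(\lambda)+\chi(\lambda))\le1$, then $\Psi(\lambda,f)\le0$.

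*Proof.* (a) Put $t=\lambda-s_0$ and $r=1-\lambda$. By Cauchy–Schwarz, there is $x\in\mathbb R^2$ with $|x|^2\le\mathcal E(f)$ such that $f(\lambda)=\sqrt t\,x_1$ and $f(1)=\sqrt t\,x_1+\sqrt r\,x_2$. The quadratic form $|x|^2-2B$ has $x_2^2$-coefficient $\lambda$ and determinant $\lambda[1-t(1/\lambda+\chi(\lambda))]$. The bracket equals one if $t=0$, and in general
$$(1-r^2)\big[1-t(1/\lambda+\chi(\lambda))\big]=2\big(r-\tfrac13\big)^2+\big(s_0-\tfrac29\big)(1+3r).$$
This is positive when $z<7/2$, that is, when $s_0>2/9$. Compactness in $\lambda$ gives $\vartheta$. This computation is Au's admissibility condition in the present variables.

(b) Clearly $\Psi\le\Psi_p$. Equality holds for the $L^2$ function
$$p=\dot f\ \text{ on }(s_0,\lambda),\qquad p=L_v(a,\dot f)\ \text{ on }(\lambda,1).\tag{10}$$
Since $|K_p|\le|p|+1$, the map $p\mapsto\Psi_p$ is continuous on $L^2$, so $C^1$ functions suffice. Continuity in $(\lambda,f)$ follows after integrating $\int p\dot f$ by parts.

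(c) We have $-L(a,\dot f)\le K(a,qf)-qf\dot f\le-\frac{d}{ds}(qf^2/2)$. Hence
$$2\Psi\le(q(\lambda)+\chi(\lambda))f(\lambda)^2-\int_{s_0}^\lambda\dot f^2,$$
which is nonpositive by Cauchy–Schwarz. ∎

**Proposition 4.3 (Location of the thresholds).** We have $7/4<z_{\rm ent}<2<z_{\rm det}<7/2$, and $\Lambda_{\rm ent}(7/2)=\infty$. (The proof is in Appendix A.)

### 4.2 Maximizing Paths

Knowing that $\Lambda=0$ would only exclude exponential growth. For convergence we need the zero path to be the only maximizer.

**Lemma 4.4 (Maximizers).**

(a) If $z<z_c$, then $\Psi(\lambda,f)<0$ for every $\lambda\in\mathcal I$ and every nonzero $f\in\mathbb H$.

(b) If $z=z_c$ and $\Lambda(z_c)=0$, there are $\lambda\in\mathcal I$ and $f\in\mathbb H$, with $f$ smooth on $[s_0,\lambda]$ and on $[\lambda,1]$, such that
$$\Psi(\lambda,f)=0,\qquad\frac{d}{d\varepsilon}\Psi(\lambda,f+\varepsilon)\Big|_{\varepsilon=0}\ne0.$$

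*Proof.* *First variation.* Lemma 4.1 justifies differentiating (9) in any direction $\phi\in C^1$. With $p$ as in (10),
$$\Psi'[\phi]=f(1)\phi(1)+\chi(\lambda)f(\lambda)\phi(\lambda)-\int_{s_0}^1p\dot\phi+\int_\lambda^1\frac{K_a(a,p)}{2-s}\,\phi.$$
Suppose $f$ maximizes $\Psi(\lambda,\cdot)$ on $\mathbb H$. Then $\Psi'[\phi]=0$ whenever $\phi(s_0)=0$. By the du Bois-Reymond lemma, $p$ is constant on $(s_0,\lambda)$, and on $(\lambda,1)$
$$\dot f=K_p(a,p),\qquad\dot p=-\frac{K_a(a,p)}{2-s}.\tag{11}$$
So $f$ is smooth on both closed pieces.

Suppose also that $\Psi'[1]=0$. Then $\Psi'$ vanishes on all of $C^1$. Test functions supported in $[s_0,\lambda)$ give $p=0$ there, so $f=0$ on $[s_0,\lambda]$. If $\lambda<1$, a test function with $\phi(\lambda)=1$ and $\phi(1)=0$ then gives $p(\lambda+)=0$. The origin is an equilibrium of the smooth system (11), so $f\equiv0$. We have shown that
$$\text{every nonzero maximizer has }\Psi'[1]\ne0.\tag{12}$$

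*Part (a).* Choose $z'\in(z,z_c)$, so that $\Lambda(z)=\Lambda(z')=0$. Suppose $\Psi(\lambda,f)=0$ with $f\ne0$. The extension of $f$ by zero is then a maximizer for $z'$, with $\lambda$ moved to the new left endpoint if $\tau=0$.

Take $\phi$ that vanishes at the new left endpoint and equals one on $[s_0,1]$. The first variation of the extension in this direction is zero. It also equals $\Psi'[1]$ for the original path, because $f$, $p$ and $K_a$ vanish on the added interval. This contradicts (12).

*Part (b).* Take $z_i\downarrow z_c$ with $z_c<z_i<7/2$, and pairs $(\lambda_i,f_i)$ for $z_i$ with $\Psi>0$. Extend the paths by zero to the interval $[s_*,1]$ belonging to $z_1$. Lemma 4.2(a) and (8) give
$$\Psi\le-\tfrac{1-\vartheta}2\,\mathcal E+C(1+\sqrt{\mathcal E}),$$
so the energies are bounded. Along a subsequence, $\lambda_i\to\lambda\in\mathcal I$ and $f_i\to f$ uniformly, where $f\in H^1$ vanishes to the left of $s_0$. By Lemma 4.2(b), $\Psi(\lambda,f)\ge0$, so $f$ is a maximizer.

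To see that $f\ne0$, suppose $\|f_i\|_\infty\le s_*$ and take $q=1/s$. Along $f_i$, the quantity $x=aqf_i$ satisfies $a^2\le x\le1$, so $d(a,qf_i)\le1-x+x^2\le1$. Since $\dot q=-q^2$, parts (a) and (c) of Lemma 4.2 give $\Psi(\lambda_i,f_i)\le0$, a contradiction. Thus $\|f\|_\infty\ge s_*$, and (12) applies. ∎

### 4.3 Large-Deviation Bounds

Let $f_n\in\mathbb H$ be the random piecewise linear path with $f_n(s_j)=y_j-y_0$. Its energy is $\mathcal E_n=N^{-1}\sum_{j\ge1}\xi_j^2$. By (3),
$$R_k=\mathbb E^{\mathbb Q}[F_nU_k],\qquad F_nU_k=\xi_k^2\,\Pi_k^2\,\exp\big(NB(s_{k'},y_0+f_n)+O(1)\big),\tag{13}$$
where the $O(1)$ term is deterministic.

**Lemma 4.5 (Upper bound).** Assume $\tau=0$ or $z<7/2$. Let $\delta\ge0$ and $\beta\in\mathbb R$. Suppose $\Psi(\lambda,f)<\beta$ for all $\lambda\in\mathcal I$ and all $f\in\mathbb H$ with $\|f\|_\infty\ge\delta$. Then
$$\limsup_{n\to\infty}\frac1N\log\max_{k:\,s_k\in\mathcal I}\mathbb E\big[U_k;\ \|f_n\|_\infty\ge\delta\big]<\beta.$$

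*Proof.* *Large energy.* We have $(1-a\xi)^2\le(1+a^2)(1+\xi^2)\le e^{|a|+|\xi|}$ and $|a_j|\le|y_0|+\sqrt{\mathcal E_n}$. It follows that $\xi_k^2\Pi_k^2\le e^{CN(1+\sqrt{\mathcal E_n})}$. Fix $\vartheta<\vartheta'<\vartheta''<1$. By Lemma 4.2(a),
$$F_nU_k\le e^{N(\vartheta'\mathcal E_n/2+C)}.\tag{14}$$
Under $\mathbb Q$, the variable $N\mathcal E_n$ is chi-squared with $n$ degrees of freedom. Hence
$$\mathbb E[U_k;\,\mathcal E_n>D]\le e^{CN-(\vartheta''-\vartheta')DN/2}(1-\vartheta'')^{-n/2}.$$
Fix $D$ so large that this is at most $e^{N(\beta-1)}$.

*Bounded energy.* For $p\in C^1$, put $p_j=p(s_j)$ and
$$G=\Pi_k^2\exp\Big(\sum_{j<n}p_j\xi_{j+1}-\sum_{j<k}\frac{p_j^2}2-\sum_{j\ge k}K(a_j,p_j)\Big).\tag{15}$$
Successive conditioning gives $\mathbb E^{\mathbb Q}G=1$. On $\{\mathcal E_n\le D\}$ the paths are equicontinuous and $\xi_k^2\le1+ND$. Comparing sums with integrals gives, uniformly on this event and in $k$,
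$$F_nU_k\le G\exp\big(N\Psi_p(s_k,f_n)+o(N)\big).$$

The set $\mathcal I\times\{f\in\mathbb H:\mathcal E(f)\le D,\ \|f\|_\infty\ge\delta\}$ is compact for the uniform norm. By Lemma 4.2(b), each of its points has a neighborhood on which some $\Psi_p$ stays below a constant smaller than $\beta$. Take a finite subcover and add the resulting bounds. ∎

The lower bound has a bounded error, which lets us treat the critical horizon as well.

**Lemma 4.6 (Lower bound).** Let $f\in\mathbb H$ be $C^2$ on $[s_0,\lambda]$ and on $[\lambda,1]$. Let $k$ be the first index with $s_k\ge\lambda$. Then, with $C$ depending also on $f$,
$$\log R_k\ge N\Psi(\lambda,y_0+f)-C.$$

*Proof.* Put $v_j=N(f(s_{j+1})-f(s_j))$. In (15), use the bounded adapted coefficients $p_j=v_j$ for $j<k$ and $p_j=L_v(a_j,v_j)$ for $j\ge k$. Then $G$ is still a probability density with respect to $\mathbb Q$. Write $\tilde{\mathbb E}$ for the corresponding expectation.

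Under this law, $\xi_{j+1}$ has conditional mean $v_j$ and conditional variance at most $3$. So $y_j$ has mean $y_0+f(s_j)$ and variance at most $3/N$. For $k\ge1$ the variable $\xi_k$ is normal with variance one, so $\tilde{\mathbb E}\log\xi_k^2\ge-C$.

Apply Jensen's inequality to $R_k=\tilde{\mathbb E}[F_nU_k/G]$. By (13) and the convexity of $B$,
$$\log R_k\ge NB(s_{k'},y_0+f)-\sum_{j<k}\frac{v_j^2}2-\sum_{j\ge k}\tilde{\mathbb E}L(a_j,v_j)-C.$$
For $(\bar a,v)$ in a bounded set and every real $a$,
$$L(a,v)\le L(\bar a,v)+L_a(\bar a,v)(a-\bar a)+C(a-\bar a)^2.$$
This is Taylor's theorem when $|a-\bar a|\le1$, and it follows from the upper bound in (8) otherwise. Hence $\tilde{\mathbb E}L(a_j,v_j)\le L(\tilde{\mathbb E}a_j,v_j)+C/N$.

What remains is $N$ times a Riemann sum for $\Psi(\lambda,y_0+f)$. The integrand is piecewise $C^1$, so the total error is $O(1)$. ∎

### 4.4 The Rebalancing Threshold

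**Theorem 4.7 (Sharp threshold).** Assume $\tau>0$ or $x_0\ne w$, and let $z=P_0T$.

(i) If $z<z_c$, then $J_n=V+O(1/n)$.

(ii) If $z>z_c$, then
$$\lim_{n\to\infty}\frac1n\log J_n=\frac{1+z}{z}\,\Lambda(z)>0.$$
The limit is infinite exactly when $\tau>0$ and $z\ge7/2$.

(iii) If $z=z_c$ and $m_0\ne0$, then $J_n\ge e^{c\sqrt n}$ for all large $n$.

In particular, for $m_0\neq0$, the executed cost converges to $V$ if and only if $P_0T<z_c$.

*Proof.* *Part (i).* Take $\delta$ from Lemma 3.3. For large $n$, the event $y^*>\delta$ implies $\|f_n\|_\infty\ge\delta/2$. Since $z<7/2$, Lemmas 4.4(a) and 4.5 with $\beta=0$ give $\mathbb E[U_k;y^*>\delta]\le e^{-cn}$. Thus $1\le R_k\le1+C/n$ whenever $s_k\in\mathcal I$. Now use (4).

*Part (ii).* Smooth paths are dense in $\mathbb H$, and (8) makes $\Psi(\lambda,\cdot)$ continuous on $H^1$. So smooth paths suffice in the definition of $\Lambda$. When $\tau>0$, continuity in $\lambda$ also lets us take $\lambda>s_0$, which gives $k\ge1$ in Lemma 4.6. Every $R_k-1$ in (4) is nonnegative, so that lemma yields $\liminf N^{-1}\log J_n\ge\Lambda(z)$.

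If $\tau>0$ and $z\ge7/2$, then $\Lambda(z)=\infty$ by Proposition 4.3, and we are done. Otherwise $\Lambda(z)$ is finite by Lemma 4.2(a) and (8). Lemma 4.5, with $\delta=0$ and any $\beta>\Lambda(z)$, gives the matching upper bound.

*Part (iii).* If $\Lambda(z_c)>0$, the lower bound in part (ii) already applies. Otherwise take $(\lambda,f)$ from Lemma 4.4(b). Since $\Psi$ is even in $f$, we may choose the sign of $f$ so that $m_0\Psi'[1]>0$. As $y_0=s_0m_0\sqrt{T/n}$, Lemma 4.6 gives
$$\log R_k\ge Ny_0\Psi'[1](1+o(1))-C\ge c\sqrt n.$$
When $\tau>0$ we have $\lambda>s_0$, because $z_{\rm ent}<z_{\rm det}$ and Lemma 4.4(a) excludes $\lambda=s_0$. So $R_k$ has weight at least $c/n$ in (4) in both cases. ∎

## 5 Clipped Execution

The divergence can be removed by changing the policy only at extreme beliefs. The idea comes from tamed Euler schemes (Hutzenthaler, Jentzen and Kloeden, 2012). Here the mean and the variance are both cut off, at different scales. The *clipped policy* draws at $t_j$ from
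$$\mathcal N\Big(\bar u^*\,\mathbf 1\{|m_{t_j}|\le n^{1/4}\},\ \frac{\tau}{2\sigma^2\hat A_j}\Big),\qquad\hat A_j=\max\big(A_j,\ e^{-n^{1/4}}\big).$$

**Theorem 5.1 (Attaining the value).** Let $P_0>0$, $T>0$ and $\tau\ge0$ be arbitrary. Every grid policy has cost at least $V_n=V+O(1/n)$, and the clipped policy has cost $V+O(1/n)$.

*Proof.* *Lower bound.* Let $\varsigma_j^2$ be the variance of $\pi_j$. The draw $u_j$ is conditionally independent of $\xi_{j+1}$. So (6) and $e_j'\ge1$ give
$$\mathbb E[A_{j+1}Z_{j+1}^2]\ge\mathbb E[A_jZ_j^2]+\sigma^2\Delta\,\mathbb E[A_j\varsigma_j^2].$$
For $\tau>0$, the Gaussian maximizes entropy at fixed variance. Therefore
$$\sigma^2A_j\varsigma_j^2+\tau\!\int\!\pi_j\log\pi_j\ \ge\ \sigma^2A_j\varsigma_j^2-\frac\tau2\log(2\pi e\varsigma_j^2)\ \ge\ -\frac\tau2\log\frac{\pi\tau}{\sigma^2A_j}.$$
Summing over $j$ gives the bound $V_n$.

*Upper bound.* Put $\hat a_j=a_j\mathbf 1\{|m_{t_j}|\le n^{1/4}\}$, and define $\hat\Pi_k,\hat U_k,\hat R_k$ using $\hat a_j$ and $\hat A_j$. For large $n$ we have $\hat A_0=A_0$. The cost is then (4) with $\hat R_k$ in place of $R_k$, plus
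$$\frac{\tau\Delta}2\sum_{j<n}\mathbb E\log(\hat A_j/A_j).$$
This extra term is $O(1/n)$, because $\log(\hat A_j/A_j)\le(\log A_j^{-1})^5/n$ and $0\le\log A_j^{-1}\le C(1+m_{t_j}^2)$. It remains to prove $\hat R_k\le1+C/n$.

We first bound a third moment. Let $\mu=m_{t_j}\sqrt\Delta$ and $\nu=1+O(1/n)$ be the conditional mean and variance of $\xi_{j+1}$, and put $x=\hat a_j\mu$. Since $0<h_t\le1$, we have $\hat a_j^2\le x\le Tn^{-1/2}$. The inequality $|1-u|^3\le(1-u)^3+2u^4$ gives
$$\mathbb E_j|1-\hat a_j\xi_{j+1}|^3\le(1-x)^3+3x\nu+C/n\le1+C/n.$$
Hence $\mathbb E|\xi_k\hat\Pi_k|^3\le C$.

Let $\mathcal B=\{\max_j|m_{t_j}|>n^{1/4}\}$. The posterior mean is a Gaussian martingale with variance at most $P_0$, so $\mathbb P(\mathcal B)\le e^{-c\sqrt n}$. By Hölder's inequality,
$$\mathbb E[\hat U_k;\mathcal B]\le Ce^{n^{1/4}}\,\mathbb P(\mathcal B)^{1/3}\le C/n.$$
Outside $\mathcal B$ we have $\hat U_k\le U_k$ and $y^*\le\sqrt T\,n^{-1/4}$. Lemma 3.3 bounds this part by $1+C/n$. ∎

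## 6 Limiting Cases

### 6.1 Known Drift: $P_0=0$

When $\rho$ is known, $A(t)=e^{-\rho^2(T-t)}$. The factors of $\Pi_k$ are independent, each with second moment $1-\rho^2\Delta+\rho^4\Delta^2$. So $R_k=1+O(1/n)$ uniformly in $k$. The cost of the policy of Wang and Zhou (2020) therefore converges at every horizon.

### 6.2 Vanishing Entropy: $\tau\to0$

The factors $R_k$ do not depend on $\tau$, and (14) shows that they are finite when $z<7/2$. Hence for $z_{\rm ent}<z<z_{\rm det}$,
$$\lim_{n\to\infty}\lim_{\tau\downarrow0}J_n=A_0(x_0-w)^2,\qquad\lim_{\tau\downarrow0}\lim_{n\to\infty}J_n=\infty.$$

## 7 Discussion

### 7.1 Where the Cost Comes From

By Lemma 3.3, the divergence comes entirely from paths on which $|m_t|$ reaches order $\sqrt n$. Such paths have exponentially small probability, so ordinary simulation will miss them. The theorem concerns the mean–variance objective, and it does not say that typical outcomes deteriorate.

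Informally, one period multiplies the tracking error by about $1-h_tm_t^2\Delta$. When $m_t^2$ is a large multiple of $n$, the portfolio overshoots its target at every date and the error grows geometrically. The Gaussian prior penalizes such beliefs at the same exponential order. The functional $\Psi$ records which effect is larger.

### 7.2 Entropy and Learning Interact under Execution

In continuous time, the large variance injected at extreme beliefs is offset exactly by the contraction of the mean feedback. This corresponds to $R_k=1$. On a grid the contraction fails at those same beliefs, while the injected variance is unchanged. Entropy therefore lowers the threshold from $z_{\rm det}$ to $z_{\rm ent}$, however small its weight, even though it alters neither the filter nor the mean feedback.

## 8 Conclusion

On a uniform grid, the Gaussian Bayesian Markowitz policy has a sharp execution threshold, both with and without entropy. The two thresholds are distinct, and both lie strictly below the admissibility bound $7/2$. The closed-form value remains the limit of the optimal grid costs at every horizon, and the clipped policy attains it up to $O(1/n)$.

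**Remark 8.1 (What remains open).** We characterize and bound the thresholds, but have no closed form for them. Theorem 4.7 does not decide the boundary case $P_0T=z_c$ with $m_0=0$. Nonuniform grids, and holding a fixed number of shares between dates, are not treated.

## Appendix A: Proof of the Threshold Bounds

We prove Proposition 4.3. Throughout, $\ell=2-s$.

### A.1 Lower Bounds

We use the inequality $\log(1-x+x^2)\le\frac23x$ for $x\ge0$. To check it, note that the difference of the two sides vanishes at $0$ and tends to infinity. Its only interior local minimum is at $x=2+\sqrt6/2$, where the left side is below $2.11$ and the right side is above $2.14$.

Define
$$\omega(\ell)=\tfrac{10}7\ell^{-4/3}-\tfrac37\ell,\qquad q(s)=1/\omega(2-s).$$
The function $\omega$ decreases from $\omega(1)=1$ and is positive while $\ell^7<(10/3)^3$. On that range,
$$q\ge1,\qquad\dot q=-q^2-\frac{4q}{3\ell}.$$
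For any path, $x=qf^2/\ell$ satisfies $x\ge a^2$. Therefore
$$K(a,qf)\le\tfrac12q^2f^2+\log(1-x+x^2)\le-\tfrac12\dot qf^2.$$
So $q$ satisfies the differential hypothesis of Lemma 4.2(c) for every $f$.

*Proof that $z_{\rm det}>2$.* For $\lambda=s_0$ we only need $\omega(2-s_0)>0$. At $z=2$ this reads $(5/3)^7<(10/3)^3$, which holds because $(5/3)^7<36$ and $(10/3)^3>37$. The inequality persists for slightly larger $z$.

*Proof that $z_{\rm ent}>7/4$.* At $z=7/4$ we have $s_0=4/11$. Put $r=1-\lambda$, so that $\lambda-s_0=7/11-r$. The weighted AM–GM inequality gives
$$\omega+\tfrac{13}{10}\ell=\tfrac37\cdot\tfrac{10}3\ell^{-4/3}+\tfrac47\cdot\tfrac{61}{40}\ell\ \ge\ \big(\tfrac{10}3\big)^{3/7}\big(\tfrac{61}{40}\big)^{4/7}>2.13>\tfrac{13}{10}\cdot\tfrac{18}{11}.$$
At $\ell=1+r$ this yields $(\lambda-s_0)q(\lambda)<10/13$. Next,
$$(\lambda-s_0)\chi(\lambda)=\frac{2r(7/11-r)}{1-r^2}<\frac3{13},$$
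because $23r^2-\frac{182}{11}r+3$ has negative discriminant. The sum is strictly below one on a compact interval, so it stays below one for slightly larger $z$. Lemma 4.2(c) gives $\Lambda_{\rm ent}=0$ there.

### A.2 Upper Bounds

We first show that
$$-L(a,v)\ge-\frac{v^2}2+\log\max\{a^2,\ (av-1)^2-a^2\}.\tag{16}$$
With $\eta=v-p$ we have $K(a,p)-pv=-v^2/2+\log(d\,e^{\eta^2/2})$. The first bound follows from $d\ge a^2$.

For the second, put $x=ap-1$. Then $d=x^2+a^2$ and $(av-1)^2-a^2=(x+\eta a)^2-a^2$. This quadratic form in $(x,a)$ has largest eigenvalue
$$\eta^2/2+\sqrt{1+\eta^4/4}=e^{\operatorname{arsinh}(\eta^2/2)}\le e^{\eta^2/2},$$
which proves (16).

The trial paths below are piecewise linear, and their values depend continuously on the first node $s_0$. A positive value at a given $z$ therefore puts the threshold strictly below $z$.

*Proof that $z_{\rm ent}<2$.* Take $s_0=1/3$, $\lambda=2/3$, and $f$ through $(\frac13,0)$, $(\frac23,\frac43)$, $(1,\frac52)$. Then
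$$B-\tfrac12\mathcal E=\tfrac{91}{24}-\tfrac{113}{24}=-\tfrac{11}{12}.$$
On $[\frac23,1]$ the slope is $v=7/2$, and
$$g(s):=\log\big((av-1)^2-a^2\big)=\log(\tfrac52f-\ell)+\log(\tfrac92f-\ell)-2\log\ell.$$
The function $\frac52f-\ell$ has slope $39/4$ and lies in $[2,21/4]$. Hence $g''\le-(39/21)^2+2<0$. The endpoint values of $e^g$ are $21/4$ and $861/16$. By concavity,
$$\int_{2/3}^1g\ \ge\ \tfrac16\log\big(\tfrac{21}4\cdot\tfrac{861}{16}\big)>0.94>\tfrac{11}{12}.$$
So $\Psi(\lambda,f)>0$.

*Proof that $z_{\rm det}<7/2$.* Take $\lambda=s_0=2/9$ and $f(s)=\frac92(s-\frac29)$. Then $B-\frac12\mathcal E=-7/4$. With $u=9s-2\in[0,7]$,
$$a=\frac{9u}{2(16-u)},\qquad(av-1)^2-a^2=\frac{(\frac{67}4u-16)(\frac{103}4u-16)}{(16-u)^2}.$$
In (16), use $a^2$ on $[\frac12,1]$. Use the second expression on $S=[0,\frac12]\cup[1,7]$, where it is positive. The antiderivative $x\log|x|-x$ gives
$$\int_S\log\big|\tfrac{67}4u-16\big|\,du>23.14,\qquad\int_S\log\big|\tfrac{103}4u-16\big|\,du>26.76,$$
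$$2\int_{1/2}^1\log\tfrac{9u}2\,du=\log9-1>1.19,\qquad2\int_0^7\log(16-u)\,du<35.18.$$
Therefore $\Psi(s_0,f)>15.91/9-7/4>0$.

*Proof that $\Lambda_{\rm ent}(7/2)=\infty$.* Take $\lambda=2/3$ and $f$ through $(\frac29,0)$, $(\frac23,\frac23)$, $(1,1)$. Then $B=\frac12\mathcal E=\frac23$. By (16), $\Psi(\lambda,\theta f)\ge\frac23\log\theta-C$, which tends to infinity with $\theta$. ∎

## Appendix B: Notation

| Symbol | Meaning |
|---|---|
| $\Delta,\ N$ | Mesh $T/n$ and scale $n(1+z)/z$ |
| $s,\ s_0$ | Clock $P_T/P_t$ and its initial value $1/(1+z)$ |
| $\xi_j,\ y_j,\ a_j$ | Normalized return, belief and feedback gain |
| $A_j,\ F_j$ | Value coefficient and likelihood ratio at $t_j$ |
| $Z_j$ | Tracking error $X_{t_j}-w$ |
| $\Pi_k,\ U_k$ | Error multiplier from $t_k$ to $T$, and its normalized square |
| $V_n$ | Riemann-sum version of $V$ |
| $K,\ L$ | One-period exponent and its Legendre transform |
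| $B,\ \mathcal E$ | Boundary term and energy of a path |
| $z_{\rm ent},\ z_{\rm det}$ | Thresholds with and without entropy |
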